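\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ehat}{\hat{\mathbb{E}}}
\newcommand{\Vhat}{\hat{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\Xbar}{\bar{X}_n}
\newcommand{\eps}{\varepsilon}
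\newcommand{\Lip}{C_{b.\mathrm{Lip}}}
\DeclareMathOperator{\Var}{Var}

\title{Dimension-free concentration at the Cram\'er rate for independent
sub-Gaussian vectors under sublinear expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seyoum recently proved Hoeffding and Bernstein bounds, with
dimension-dependent prefactors, for the distance from the sample mean of
bounded independent random vectors to their mean set under a regular sublinear
expectation. We determine this tail in every such model, for every sample
size, up to universal factors and an additive shift of the deviation. For
$|X_i|\le M$ we prove:
(i)~upper and lower bounds with the exact Cram\'er exponent and a shift of
order $M/\sqrt n$, in any dimension;
(ii)~a transfer principle that turns any scalar tail bound $\Psi$ into the
vector bound $2\Psi(nt-5M\sqrt n)$ for $t>5M/\sqrt n$, in place of
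$2\cdot5^d\Psi(nt/2)$;
(iii)~for identically distributed vectors, a bound with no shift, a polynomial
prefactor and the convexified exponent, as well as the optimal sub-Gaussian
constant at moderate deviations; and
(iv)~that the shift $\kappa M/\sqrt n$ in the upper bound of (i) is admissible
for all $\kappa>1$ and for no $\kappa<1$.
Parts (i) and (ii) extend to unbounded sub-Gaussian vectors, with a shift that
depends on the confidence level.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a regular sublinear expectation $\Ehat=\sup_{P\in\cP}E_P$, with upper
capacity $\Vhat=\sup_{P\in\cP}P$, and random vectors $X_1,\dots,X_n$ in $\R^d$
that are independent in the sense of Peng. Each $X_i$ has a convex compact set
of means $\Theta_i=\{E_P[X_i]:P\in\cP\}$. Write
\[
\Xbar=\frac1n\sum_{i=1}^nX_i,\qquad
\Theta=\frac1n(\Theta_1+\dots+\Theta_n),\qquad
\rho_\Theta(y)=\min_{\theta\in\Theta}|y-\theta|.
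\]
Li and Hu~\cite{LiHu} showed that
$\Ehat[\rho_\Theta^2(\Xbar)]\le\bar\sigma_n^2/n$, where
$\bar\sigma_n^2=\max_{i\le n}\min_{\theta\in\Theta_i}\Ehat[|X_i-\theta|^2]$.

For $|X_i|\le M$, Seyoum~\cite{Seyoum} obtained exponential tails. The
argument bounds $n\rho_\Theta(\Xbar)$, under each $P\in\cP$, by the norm of
the martingale with increments $Y_i=X_i-E_P[X_i\mid X_1,\dots,X_{i-1}]$. If
$\Psi$ bounds the tails of all one-dimensional projections of all these
martingales, then \cite[Theorem~4.1]{Seyoum} gives
\begin{equation}\label{eq:old-general}
\Vhat(\rho_\Theta(\Xbar)>t)\le2\cdot5^d\,\Psi(nt/2).
\end{equation}
The strongest explicit estimate there \cite[Theorem~5.1]{Seyoum} is
\begin{equation}\label{eq:old-bernstein}
\Vhat(\rho_\Theta(\Xbar)>t)\le(d+1)
\exp\Bigl(-\frac{nt^2}{2\bar\sigma_n^2+4Mt/3}\Bigr).
\end{equation}

The factor $d+1$ becomes $2$ if one applies the inequality of
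Pinelis~\cite[Theorem~3.4]{Pinelis} to the same martingales. The larger loss
is in the exponent, and no martingale inequality can repair it. A prior whose
mean lies deep inside $\Theta$ may produce a martingale of large variance
without bringing $\Xbar$ near the boundary of $\Theta$. Passing to $\sum Y_i$
can therefore cost an arbitrarily large factor in the exponent, even for $d=1$
(Remark~\ref{rem:loss}). Our aim is an inequality with no dimensional factor
whose exponent is correct for each individual model.

\subsection{Main results}

Define
\begin{equation}\label{eq:Lambda}
\Lambda_i(p)=\log\Ehat[e^{\ip p{X_i}}],\qquad
\Lambda=\frac1n\sum_{i=1}^n\Lambda_i,\qquad
\Lambda^*(y)=\sup_{p\in\R^d}\{\ip py-\Lambda(p)\},
\end{equation}
and let
\begin{equation}\label{eq:I}
I(t)=\inf\{\Lambda^*(y):\rho_\Theta(y)\ge t\}
\end{equation}
be the Cram\'er exponent of a deviation of size $t$. A \emph{product prior} is
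a $P\in\cP$ under which the $X_i$ are independent in the classical sense. In
the following summary the $X_i$ are independent under $\Ehat$, and
$|X_i|\le M$ unless we say otherwise.

\begin{enumerate}[(i)]
\item \emph{Two-sided bound with the exact exponent}
(Theorem~\ref{thm:main} and Corollary~\ref{cor:distance}).
For all $n$, $d$ and $t>0$, with $\eps=M\sqrt{2/n}$,
\begin{equation}\label{eq:headline}
\tfrac12\,e^{-nI(t+2\eps)}\le\Vhat(\rho_\Theta(\Xbar)\ge t)
\le\sqrt2\,e^{-nI(t-\eps)}.
\end{equation}
The lower bound is achieved by a product prior. The theorem covers arbitrary
Borel sets and unbounded sub-Gaussian vectors. With $1+\sqrt2$ as the upper
prefactor, the shift at level $e^{-x}$ may be taken of order
$\bar\sigma_n/\sqrt n+M\sqrt x/n$ in the bounded case, and of order
$K\sqrt{n+x}/n$ if only $\Ehat[e^{|X_i|^2/K^2}]\le e$.

\item \emph{General concentration principle} (Theorem~\ref{thm:principle}).
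For $t>5M/\sqrt n$,
\[
\Vhat(\rho_\Theta(\Xbar)\ge t)\le2\,\Psi(nt-5M\sqrt n).
\]
Compared with \eqref{eq:old-general}, the factor $5^d$ is gone, the halving of
$t$ has become an additive correction, and $\Psi$ need only be valid under
product priors.

\item \emph{Identically distributed vectors}
(Theorems~\ref{thm:noshift} and~\ref{thm:constant}).
The shift can be exchanged for a polynomial prefactor if $I$ is replaced by
its convex envelope. Moreover, for a fixed distribution and
$n^{-1/2}\ll t_n\ll1$,
\[
\frac1{nt_n^2}\log\Vhat(\rho_\Theta(\Xbar)\ge t_n)\to-\frac1{2v_*}.
\]
Here $v_*$ is the largest variance in a direction normal to $\Theta$, among
priors whose mean lies on the corresponding supporting hyperplane.

\item \emph{Optimality of the shift} (Theorem~\ref{thm:shift}).
The upper bound in \eqref{eq:headline} holds with $\eps=\kappa M/\sqrt n$ and
prefactor $(1-\kappa^{-2})^{-1/2}$ for every $\kappa>1$. For $\kappa<1$ it
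fails with any prefactor that depends only on $\kappa$ and $n$.
\end{enumerate}

The extension to sub-Gaussian vectors and the value of the optimal constant
are two of the questions raised in \cite[Section~7]{Seyoum}. Part (i) answers
the first. Part (iii) answers the second for bounded, identically distributed
vectors in the moderate deviation range.

\subsection{Related work}

Rates in Peng's law of large numbers were obtained in
\cite{FPSS,HuLiLi,LiHu}, and scalar exponential inequalities by
Zhang~\cite{Zhang}. The transform $\Lambda^*$ is familiar from asymptotic
large deviation theory for capacities; see F.~Hu~\cite{FHu}, Gao and
Xu~\cite{GaoXu}, and Ter\'an and Zapata~\cite{TeranZapata}.

Recent work on vector martingales includes that of Ju\v{s}kevi\v{c}ius and
\v{S}ileikis~\cite{JS}, in terms of bounds on the increments, and that of
Janz~\cite{Janz}, whose Bernstein inequality separates the trace and the
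operator norm of the predictable covariance. Such results can be inserted into
Seyoum's reduction, but they remain subject to the loss described above.

For a single probability measure, the closest results we know belong to the
theory of nonlinear large deviations \cite{CD,Eldan}. In particular,
Augeri~\cite{Augeri}, extending an inequality of Vitale~\cite{Vitale}, proves
upper bounds with the exact rate at a shifted level for Bernoulli and Gaussian
product measures. Oleszkiewicz~\cite{Ole} compares the tails of vector
Rademacher sums with those of their projections. These results use a product
structure, which a general $P\in\cP$ does not have. We are not aware of an
earlier two-sided, dimension-free, finite-sample bound with the exact exponent
under sublinear expectations.

Our proofs combine several known ideas. The pathwise inequality in
Lemma~\ref{lem:super} is a regret bound for the follow-the-regularised-leader
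algorithm, and deducing tail bounds from regret bounds is the method of Rakhlin
and Sridharan~\cite{RS}. We put the sublinear cumulant functions into the
regulariser, and remove the step size by the method of mixtures of de la
Pe\~na, Klass and Lai~\cite{PKL}. The decreasing step sizes in
Section~\ref{sec:noshift} are those used for logarithmic regret in~\cite{HAK}.
The lower bound is Cram\'er's change of measure at a dominating
point~\cite{Ney}, applied after a suitable product prior has been selected.

\section{Preliminaries}\label{sec:prelim}

The setting is that of \cite{LiHu,Seyoum}. The space $\Omega$ is complete,
separable and metric, $\cH=\Lip(\Omega)$, and $\Ehat$ is a sublinear
expectation on $\cH$ such that $\Ehat[\xi_k]\downarrow0$ whenever
$\xi_k\downarrow0$. By \cite{DHP,HuPeng}, $\Ehat=\sup_{P\in\cP}E_P$ for a
convex, weakly compact set $\cP$ of Borel probability measures. We use this
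formula to define $\Ehat$ on nonnegative Borel functions as well. The
completion of $\cH$ under $\Ehat[|\cdot|^r]^{1/r}$ is denoted by
$L^r(\Omega)$. Inequalities between random variables are meant $P$-a.s.\ for
all $P\in\cP$, and $\B$ is the closed unit ball of $\R^d$.

\begin{definition}[Independence \cite{Peng}]\label{def:ind}
The vectors $X_1,\dots,X_n$ are \emph{independent} under $\Ehat$ if, for
$2\le i\le n$ and $\varphi\in\Lip(\R^{di})$,
\[
\Ehat[\varphi(X_1,\dots,X_i)]
=\Ehat\bigl[\Ehat[\varphi(z,X_i)]\big|_{z=(X_1,\dots,X_{i-1})}\bigr].
\]
\end{definition}

\emph{Throughout the paper, $X_1,\dots,X_n\in L^2(\Omega;\R^d)$ are
independent under $\Ehat$.} Put $S_k=X_1+\dots+X_k$ and
$\cF_k=\sigma(X_1,\dots,X_k)$, with $S_0=0$ and $\cF_0$ trivial.

\begin{proposition}[{\cite[Proposition~2.1]{HuLiLi}; see also \cite{LiHu}}]
\label{prop:HLL}
For all $P\in\cP$, $i\le n$ and $\varphi\in\Lip(\R^d)$, we have
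$E_P[\varphi(X_i)\mid\cF_{i-1}]\le\Ehat[\varphi(X_i)]$, $P$-a.s.
\end{proposition}

For $Z\in L^1(\Omega;\R^k)$, let $\cM(Z)=\{P\circ Z^{-1}:P\in\cP\}$, and write
$\cM_i=\cM(X_i)$. The $X_i$ are \emph{identically distributed} if the sets
$\cM_i$ coincide. The following facts are standard in substance; we prove them
in the form we need.

\begin{lemma}[Structure of the priors]\label{lem:priors}
\leavevmode
\begin{enumerate}[(a)]
\item The set $\cM(Z)$ is convex and weakly compact. A law $\mu$ belongs to it
if and only if $\int\varphi\,d\mu\le\Ehat[\varphi(Z)]$ for all
$\varphi\in\Lip(\R^k)$.
\item Under every $P\in\cP$, the conditional law of $X_i$ given $\cF_{i-1}$
belongs to $\cM_i$ almost surely.
\item For any $\mu_i\in\cM_i$, there is a $P\in\cP$ under which
$(X_1,\dots,X_n)$ has law $\mu_1\otimes\dots\otimes\mu_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Approximate $Z$ in $L^1$ by vectors with coordinates in $\cH$. For bounded
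Lipschitz $\varphi$, this exhibits $P\mapsto E_P[\varphi(Z)]$ as a uniform
limit of continuous functions on $\cP$. Hence $P\mapsto P\circ Z^{-1}$ is
continuous and affine, and its image is convex and compact. The
characterisation follows from Hahn--Banach separation in the space of finite
signed measures, paired with $\Lip(\R^k)$.

(b) By (a), the complement of $\cM_i$ is the union of the open sets
$\{\mu:\int\varphi\,d\mu>\Ehat[\varphi(X_i)]\}$. The space of laws on $\R^d$
is separable and metrisable, so countably many of these sets cover the
complement. Apply Proposition~\ref{prop:HLL} to the corresponding $\varphi$.

(c) For $\varphi\in\Lip(\R^{dn})$, the function
$z\mapsto\Ehat[\varphi(z,X_n)]$ is bounded and Lipschitz, and it dominates
$\int\varphi(z,\cdot)\,d\mu_n$. Definition~\ref{def:ind} and induction give
$\int\varphi\,d(\mu_1\otimes\dots\otimes\mu_n)
\le\Ehat[\varphi(X_1,\dots,X_n)]$. Now use (a).
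\end{proof}

The support functions of $\Theta_i$ and $\Theta$ are
$g_i(p)=\Ehat[\ip p{X_i}]$ and $g=\frac1n\sum_ig_i$. Consequently,
\begin{equation}\label{eq:dual}
\rho_\Theta(y)=\max_{|u|=1}\bigl(\ip uy-g(u)\bigr)^+.
\end{equation}
Each $\Lambda_i$ is convex and lower semicontinuous, with $\Lambda_i(0)=0$,
and $\Lambda_i\ge g_i$ by Jensen's inequality. Thus $\Lambda^*$ is nonnegative
and vanishes on $\Theta$, and $I(t)=0$ for $t\le0$.

We call the $X_i$ \emph{sub-Gaussian} if $\Ehat[e^{\gamma|X_i|^2}]<\infty$ for
some $\gamma>0$ and all $i$. In that case $\Lambda$ is finite, so $\Lambda^*$
has compact sublevel sets and the infimum in \eqref{eq:I} is attained whenever
it is finite.

Finally, fix deterministic centres $c_1,\dots,c_n\in\R^d$. For $x\ge0$, set
\begin{equation}\label{eq:beta}
Q_n=\sum_{i=1}^n|X_i-c_i|^2,\qquad
\beta(x)^2=\inf_{\gamma>0}\frac1\gamma
\Bigl(x+\sum_{i=1}^n\log\Ehat\bigl[e^{\gamma|X_i-c_i|^2}\bigr]\Bigr).
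\end{equation}
The function $\beta\ge0$ is nondecreasing, and it is finite in the
sub-Gaussian case. All our shifts are multiples of upper bounds for
$\beta(x)/n$.

\section{Supermartingale reduction}\label{sec:reduction}

The first lemma takes the place of the covering argument. It follows a single
predictable direction, which is updated as the sum evolves. A star denotes the
convex conjugate, as in \eqref{eq:Lambda}.

\begin{lemma}[Supermartingale reduction]\label{lem:super}
Let $R_0,\dots,R_n:\R^d\to(-\infty,\infty]$ be proper, convex and lower
semicontinuous, with $R_0\ge0$. Suppose that, for $1\le k\le n$, we have
$R_k\ge R_{k-1}+\Lambda_k$ and the function $R_k-|\cdot|^2/(2\eta_k)$ is
convex, where $\eta_k>0$. Then
\[
\Ehat\Bigl[\exp\Bigl(R_n^*(S_n)
-\frac12\sum_{k=1}^n\eta_k|X_k-c_k|^2\Bigr)\Bigr]\le1.
\]
\end{lemma}

\begin{proof}
For $k\ge1$, strong convexity of $R_k$ implies that $R_k^*$ is finite and
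differentiable, with an $\eta_k$-Lipschitz gradient
\cite[Proposition~12.60]{RW}. The vector $p_k=\nabla R_k^*(S_{k-1}+c_k)$ is
$\cF_{k-1}$-measurable, and
\[
R_k^*(S_k)\le R_k^*(S_{k-1}+c_k)+\ip{p_k}{X_k-c_k}
+\frac{\eta_k}2|X_k-c_k|^2.
\]
The supremum defining $R_k^*(S_{k-1}+c_k)$ is attained at $p_k$. Hence
$R_k(p_k)$ and $\Lambda_k(p_k)$ are finite, and
\begin{align*}
R_k^*(S_{k-1}+c_k)&=\ip{p_k}{S_{k-1}+c_k}-R_k(p_k)\\
&\le R_{k-1}^*(S_{k-1})+\ip{p_k}{c_k}-\Lambda_k(p_k).
\end{align*}
Combine the two inequalities and sum over $k$. Since $R_0^*(0)\le0$,
\begin{equation}\label{eq:pathwise}
R_n^*(S_n)-\frac12\sum_{k=1}^n\eta_k|X_k-c_k|^2
\le\sum_{k=1}^n\bigl(\ip{p_k}{X_k}-\Lambda_k(p_k)\bigr).
\end{equation}
By Lemma~\ref{lem:priors}(b),
$E_P[e^{\ip{p_k}{X_k}-\Lambda_k(p_k)}\mid\cF_{k-1}]\le1$ for every $P\in\cP$.
The exponential of the right side of \eqref{eq:pathwise} therefore has
$P$-expectation at most one.
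\end{proof}

Averaging over the step size turns the quadratic regulariser into a Euclidean
ball. The resulting inequality needs no exponential moment assumption.

\begin{lemma}[Self-normalised Cram\'er inequality]\label{lem:selfnorm}
Let $a>0$ and $T=\sqrt{a^2+Q_n}$. Then
\[
\Ehat\Bigl[\frac aT\exp\Bigl(n\min_{|y-\Xbar|\le T/n}\Lambda^*(y)\Bigr)\Bigr]
\le1.
\]
\end{lemma}

\begin{proof}
For $\eta>0$, apply Lemma~\ref{lem:super} with $\eta_k=\eta$ and
$R_k(p)=\sum_{i\le k}\Lambda_i(p)+|p|^2/(2\eta)$. It shows that
\[
W_\eta=\sup_{p\in\R^d}\exp\Bigl(\ip p{S_n}-n\Lambda(p)
-\frac{|p|^2}{2\eta}-\frac{\eta Q_n}2\Bigr)
\]
satisfies $E_P[W_\eta]\le1$ for all $P\in\cP$. Let $\nu$ be the probability
measure on $(0,\infty)$ with density $a(2\pi\eta)^{-1/2}e^{-a^2\eta/2}$. By
Tonelli's theorem, $E_P[\int W_\eta\,\nu(d\eta)]\le1$. On the other hand, the
classical integral
\[
\int_0^\infty\frac1{\sqrt{2\pi\eta}}
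\exp\Bigl(-\frac{|p|^2}{2\eta}-\frac{\eta T^2}2\Bigr)\,d\eta
=\frac{e^{-T|p|}}T
\]
gives, on moving the supremum outside the integral,
\[
\int W_\eta\,\nu(d\eta)\ge\frac aT
\exp\Bigl(n\sup_p\Bigl\{\ip p{\Xbar}-\Lambda(p)-\frac Tn|p|\Bigr\}\Bigr).
\]
For $r>0$ the function $r|\cdot|$ is finite, and its conjugate is the convex
indicator of $r\B$. The formula for the conjugate of a sum
\cite[Theorem~16.4]{Rock} therefore reads
$(\Lambda+r|\cdot|)^*(z)=\min_{|y-z|\le r}\Lambda^*(y)$. Take $r=T/n$ and
$z=\Xbar$.
\end{proof}

For the lower bound we need to realise subgradients of $\Lambda_i$, which need
not be differentiable, as means of tilted laws.

\begin{lemma}[Selection of a prior]\label{lem:select}
Suppose that the $X_i$ are sub-Gaussian, and let $z\in\partial\Lambda_i(p)$.
Then there is $\mu\in\cM_i$ such that $e^{\ip pw-\Lambda_i(p)}\mu(dw)$ is a
probability measure with mean $z$.
\end{lemma}

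\begin{proof}
Write $\ell_\mu(p)=\log\int e^{\ip pw}\mu(dw)$, so that
$\Lambda_i=\sup_{\mu\in\cM_i}\ell_\mu$. By uniform integrability, $\ell_\mu$
and $\nabla\ell_\mu$, evaluated at any fixed point, are continuous in $\mu$ on
the compact metrisable set $\cM_i$.

For a finite supremum of finite convex functions, continuously indexed by a
compact metric space, the subdifferential is the convex hull of the
subdifferentials of the functions attaining the supremum
\cite[Theorem~VI.4.4.2]{HUL}. Thus $\partial\Lambda_i(p)$ is the convex hull
of $\{\nabla\ell_\mu(p):\mu\in\cM'\}$, where
$\cM'=\{\mu\in\cM_i:\ell_\mu(p)=\Lambda_i(p)\}$.

The set $\cM'$ is convex and compact, since it is the set of maximisers of the
continuous linear functional $\mu\mapsto\int e^{\ip pw}\mu(dw)$. On $\cM'$,
the gradient $\nabla\ell_\mu(p)=\int we^{\ip pw-\Lambda_i(p)}\mu(dw)$ is
affine in $\mu$. The set of these gradients is therefore already convex, and
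it contains $z$.
\end{proof}

The last ingredient is an estimate of $\beta$.

\begin{lemma}[Size of the shift]\label{lem:beta}
For $x\ge0$ we have $\Vhat(Q_n>\beta(x)^2)\le e^{-x}$. Moreover:
\begin{enumerate}[(a)]
\item If $|X_i|\le M$ and $c_i=0$, then $\beta(x)\le M\sqrt n$.
\item If $|X_i|\le M$, then $\beta(x)\le\bar\sigma_n\sqrt n+M\sqrt{2x}$ for a
suitable choice of centres.
\item If $\Ehat[e^{|X_i-c_i|^2/K^2}]\le e$, then $\beta(x)\le K\sqrt{n+x}$.
\item If $\Lambda_i(p)\le C|p|^2$ for all $p$ and $c_i=0$, then
$\beta(x)\le\sqrt{C(3nd+8x)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:priors}(b) gives
\begin{equation}\label{eq:Qmgf}
E_P[e^{\gamma Q_n}]\le\prod_{i=1}^n\Ehat[e^{\gamma|X_i-c_i|^2}],
\qquad P\in\cP,
\end{equation}
and the first claim follows from Markov's inequality. For (a), let
$\gamma\to\infty$ in \eqref{eq:beta}. For (c), take $\gamma=K^{-2}$.

For (b), let $c_i$ minimise $\Ehat[|X_i-\theta|^2]$ over $\theta\in\Theta_i$.
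Then $U_i=|X_i-c_i|^2\le4M^2$ and $\Ehat[U_i]\le\bar\sigma_n^2$. Let
$0<\alpha<1$ and $\gamma=\alpha/(2M^2)$. Convexity and the inequality
$e^{2\alpha}-1\le2\alpha/(1-\alpha)$ yield
$e^{\gamma U_i}\le1+\gamma U_i/(1-\alpha)$. Hence
\[
\beta(x)^2\le\inf_{0<\alpha<1}
\Bigl(\frac{2M^2x}\alpha+\frac{n\bar\sigma_n^2}{1-\alpha}\Bigr)
=\bigl(M\sqrt{2x}+\bar\sigma_n\sqrt n\bigr)^2.
\]

For (d), write $e^{\gamma|w|^2}=E[e^{\sqrt{2\gamma}\ip Gw}]$ with $G$ standard
Gaussian. This gives $\Ehat[e^{\gamma|X_i|^2}]\le(1-4C\gamma)^{-d/2}$. Take
$\gamma=1/(8C)$ and use $4\log2<3$.
\end{proof}

The hypothesis of (d) is the one proposed in \cite[Section~7]{Seyoum}. It
allows $\Ehat[|X_i|^2]$ to be of order $Cd$, which accounts for the appearance
of $d$ in that case.

\section{Concentration via the Cram\'er transform}\label{sec:main}

We can now state the main theorem.

\begin{theorem}[Dimension-free Cram\'er bounds]\label{thm:main}
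Let $X_1,\dots,X_n$ be independent and sub-Gaussian under $\Ehat$. Fix
$\kappa>1$, $x\ge0$ and $b>0$ with $b\ge\beta(x)$, and put
\[
q=1-\kappa^{-2},\qquad\eps=\kappa b/n.
\]
\begin{enumerate}[(a)]
\item If $A\subset\R^d$ is a Borel set and $n\Lambda^*\ge x$ on $A+\eps\B$,
then
\[
\Vhat(\Xbar\in A)\le(1+q^{-1/2})\,e^{-x}.
\]
If in addition $Q_n\le b^2$, the prefactor may be replaced by $q^{-1/2}$.
\item If $y\in\R^d$ and $n\Lambda^*(y)\le x$, then some product prior $P$
satisfies
\[
P(|\Xbar-y|\le2\eps)\ge q\,e^{-x}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Use Lemma~\ref{lem:selfnorm} with $a=b\sqrt{\kappa^2-1}$. On the event
$\{\Xbar\in A,\ Q_n\le b^2\}$ we have $T\le\kappa b$. Hence $a/T\ge\sqrt q$,
and the ball of radius $T/n$ about $\Xbar$ lies in $A+\eps\B$. The random
variable in Lemma~\ref{lem:selfnorm} is thus at least $\sqrt q\,e^x$ on this
event, which gives
\[
\Vhat(\Xbar\in A,\ Q_n\le b^2)\le q^{-1/2}e^{-x}.
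\]
By Lemma~\ref{lem:beta}, $\Vhat(Q_n>b^2)\le e^{-x}$. Both assertions follow.

(b) The concave function $p\mapsto\ip py-\Lambda(p)-\eps|p|$ is continuous and
at most $x/n-\eps|p|$, so it has a maximiser $p$. By the sum rule for
subdifferentials, there are $z_i\in\partial\Lambda_i(p)$ and $w\in\B$ with
$\ip pw=|p|$ such that
\[
z:=\frac1n\sum_{i=1}^nz_i=y-\eps w.
\]
In particular,
\begin{equation}\label{eq:cost}
n\bigl(\ip pz+\eps|p|-\Lambda(p)\bigr)=n\bigl(\ip py-\Lambda(p)\bigr)\le x.
\end{equation}
Choose $\mu_i$ for $z_i$ by Lemma~\ref{lem:select}, and let $P$ be a product
prior with these marginals (Lemma~\ref{lem:priors}(c)). Set
$L=\ip p{S_n}-n\Lambda(p)$ and $d\tilde P=e^L\,dP$. Then $\tilde P$ is a
probability measure under which the $X_i$ are independent with means $z_i$.

By \eqref{eq:cost}, $E_{\tilde P}[L]\le x$. For $\gamma>0$, Jensen's
inequality gives
\[
\gamma E_{\tilde P}[Q_n]-E_{\tilde P}[L]
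\le\log E_{\tilde P}[e^{\gamma Q_n-L}]=\log E_P[e^{\gamma Q_n}].
\]
Together with \eqref{eq:Qmgf}, this shows that
$E_{\tilde P}[Q_n]\le\beta(x)^2\le b^2$. Therefore
\[
E_{\tilde P}[|\Xbar-z|^2]=\frac1{n^2}\sum_{i=1}^nE_{\tilde P}[|X_i-z_i|^2]
\le\frac{E_{\tilde P}[Q_n]}{n^2}\le\frac{\eps^2}{\kappa^2},
\]
and the event $F=\{|\Xbar-z|\le\eps\}$ has $\tilde P(F)\ge q$. On $F$ we have
$|\Xbar-y|\le2\eps$, and also $L\le x$ by \eqref{eq:cost}. Thus
$P(F)=E_{\tilde P}[e^{-L}\mathbf 1_F]\ge qe^{-x}$.
\end{proof}

Since $\rho_\Theta$ is $1$-Lipschitz, the theorem applies directly to the
distance from the mean set.

\begin{corollary}[Distance to the mean set]\label{cor:distance}
Let $\kappa>1$ and $q=1-\kappa^{-2}$.
\begin{enumerate}[(a)]
\item If $|X_i|\le M$ and $\eps=\kappa M/\sqrt n$, then for all $t>0$,
\[
q\,e^{-nI(t+2\eps)}\le\Vhat(\rho_\Theta(\Xbar)\ge t)
\le q^{-1/2}e^{-nI(t-\eps)}.
\]
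\item In the setting of Theorem~\ref{thm:main}, let
$r(x)=\max\{\rho_\Theta(y):n\Lambda^*(y)\le x\}$. Then
\[
\Vhat\bigl(\rho_\Theta(\Xbar)>r(x)+\eps\bigr)\le(1+q^{-1/2})e^{-x},\qquad
\Vhat\bigl(\rho_\Theta(\Xbar)\ge r(x)-2\eps\bigr)\ge qe^{-x}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Take $c_i=0$ and $b=M\sqrt n$. Then $Q_n\le b^2$, and $b\ge\beta(x)$ for
every $x$. For the upper bound, apply Theorem~\ref{thm:main}(a) with
$A=\{\rho_\Theta\ge t\}$ and $x=nI(t-\eps)$; if this value is infinite, let
$x\to\infty$. The lower bound is trivial if $I(t+2\eps)=\infty$. Otherwise,
apply Theorem~\ref{thm:main}(b) at a point attaining $I(t+2\eps)$.

(b) Apply Theorem~\ref{thm:main}(a) with $A=\{\rho_\Theta>r(x)+\eps\}$, and
Theorem~\ref{thm:main}(b) at a point attaining $r(x)$.
\end{proof}

The choice $\kappa=\sqrt2$ gives \eqref{eq:headline}. Using the two halves of
Theorem~\ref{thm:main} in succession eliminates $\Lambda^*$ and compares the
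vector tail with scalar tails.

\begin{theorem}[General concentration principle]\label{thm:principle}
Let $X_1,\dots,X_n$ be independent under $\Ehat$. Let
$\Psi:(0,\infty)\to[0,1]$ satisfy
\begin{equation}\label{eq:Psi}
P\bigl(\ip u{S_n}-ng(u)\ge s\bigr)\le\Psi(s)
\end{equation}
for all product priors $P$, unit vectors $u$ and $s>0$.
\begin{enumerate}[(a)]
\item If $|X_i|\le M$, then for all $t>5M/\sqrt n$,
\[
\Vhat(\rho_\Theta(\Xbar)\ge t)\le2\,\Psi(nt-5M\sqrt n).
\]
\item If the $X_i$ are sub-Gaussian, $\Psi(s)>0$, and $b>0$ satisfies
$b\ge\beta(\log(1/\Psi(s)))$, then
\[
\Vhat\bigl(n\rho_\Theta(\Xbar)\ge s+5b\bigr)\le4\,\Psi(s).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\kappa=5/3$, so that $q=16/25$ and $3\eps=5b/n$. We first show that,
whenever $b\ge\beta(x)$,
\begin{equation}\label{eq:implication}
nI(s/n+2\eps)\le x\quad\Longrightarrow\quad\Psi(s)\ge qe^{-x}.
\end{equation}
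Let $y$ attain $I(s/n+2\eps)$. By \eqref{eq:dual}, there is a unit vector $u$
with $\ip uy-g(u)\ge s/n+2\eps$. The event $\{|\Xbar-y|\le2\eps\}$ is then
contained in $\{\ip u{S_n}-ng(u)\ge s\}$, and Theorem~\ref{thm:main}(b) gives
\eqref{eq:implication}.

(a) Let $c_i=0$, $b=M\sqrt n$ and $s=nt-5b$, so that $s/n+2\eps=t-\eps$. By
\eqref{eq:implication}, $e^{-nI(t-\eps)}\le\Psi(s)/q$. Apply
Corollary~\ref{cor:distance}(a) and note that $q^{-3/2}=125/64<2$.

(b) We may assume $\Psi(s)<1/4$. Define $x>0$ by $e^{-x}=\frac{16}9\Psi(s)$.
Then $b\ge\beta(x)$ and $qe^{-x}=\frac{256}{225}\Psi(s)>\Psi(s)$, so
\eqref{eq:implication} forces $nI(s/n+2\eps)>x$. Theorem~\ref{thm:main}(a)
with $A=\{\rho_\Theta\ge s/n+3\eps\}$ gives the bound
$\frac94e^{-x}=4\Psi(s)$.
\end{proof}

\begin{remark}[Comparison with the covering bound]
Under a product prior, $\ip u{S_n}-ng(u)\le\sum_i\ip u{Y_i}$. Every decreasing
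$\Psi$ admissible in \eqref{eq:old-general} therefore satisfies
\eqref{eq:Psi}. For such $\Psi$ and $t\ge10M/\sqrt n$, part (a) improves
\eqref{eq:old-general} by a factor of at least $5^d$.
\end{remark}

\begin{remark}[Comparison with Bernstein bounds]\label{rem:bernstein}
Let $|X_i|\le M$, and define the weak variance
\[
v_n=\sup_{|u|=1}\frac1n\sum_{i=1}^n\sup_{P\in\cP}\Var_P\ip u{X_i}
\le\bar\sigma_n^2.
\]
The scalar Bernstein estimate \cite[Chapter~2]{BLM} gives
$\Lambda(\lambda u)\le\lambda g(u)+v_n\lambda^2/(2-4M\lambda/3)$ for unit $u$
and $0\le\lambda<3/(2M)$. By \eqref{eq:dual},
\[
I(t)\ge\frac{t^2}{2v_n+4Mt/3}.
\]
So $nI(t)$ is always at least the exponent in \eqref{eq:old-bernstein}, even
after $\bar\sigma_n^2$ is replaced by the weak variance. In a model where the
Bernstein exponent is nearly exact, the shift can make our upper bound
numerically larger than \eqref{eq:old-bernstein} or its refinement by
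\cite{Pinelis}. Corollary~\ref{cor:distance}(b) limits this effect: up to a
constant factor in the probability, no valid inequality lowers the threshold
$r(x)+\eps$ by more than $3\eps$ in any model.
\end{remark}

\begin{remark}[The moment bound]
For $|X_i|\le M$, Lemma~\ref{lem:super} also contains the Li--Hu inequality
with its exact constant. By Hoeffding's lemma we may take $\eta_k=\eta$ and
$R_k(p)=\sum_{i\le k}g_i(p)+(kM^2+\eta^{-1})|p|^2/2$. Then
$R_n^*(S_n)=n^2\rho_\Theta^2(\Xbar)/(2nM^2+2\eta^{-1})$, and Jensen's
inequality gives $n^2E_P[\rho_\Theta^2(\Xbar)]\le(1+\eta nM^2)E_P[Q_n]$. Use
the centres of Lemma~\ref{lem:beta}(b) and let $\eta\downarrow0$.
\end{remark}

\section{A bound without a shift}\label{sec:noshift}

When one cumulant bound serves for all the summands, the regulariser can gain
curvature at every step. The error in Lemma~\ref{lem:super} then grows only
logarithmically in $n$, and it can be moved into the prefactor. For
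$\lambda\ge0$, let
\[
\psi(\lambda)=\max_{i\le n}\max_{|u|=1}
\bigl(\Lambda_i(\lambda u)-\lambda g_i(u)\bigr)\ge0.
\]

\begin{theorem}[Polynomial prefactor]\label{thm:noshift}
Let $X_1,\dots,X_n$ be independent under $\Ehat$, with $|X_i|\le M$. Let
$\lambda>0$ and $h>0$ satisfy $h\ge\psi(\lambda)$, and put
$D=\lambda^2M^2/h$. Then for all $t>0$,
\[
\Vhat(\rho_\Theta(\Xbar)\ge t)\le
\Bigl(e+\frac{enh}D\Bigr)^{D/2}e^{-n(\lambda t-h)}.
\]
\end{theorem}

\begin{proof}
Along each ray from the origin, $\Lambda_i-g_i$ is convex and vanishes at the
origin. Hence, for $|p|\le\lambda$,
\[
\Lambda_i(p)-g_i(p)\le\frac{h|p|}\lambda
\le\frac h2\Bigl(1+\frac{|p|^2}{\lambda^2}\Bigr).
\]
Lemma~\ref{lem:super} therefore applies with $c_k=0$,
$\eta_k=\lambda^2/(kh+D)$ and
\[
R_k(p)=\sum_{i\le k}g_i(p)+\frac{kh}2+\frac{(kh+D)|p|^2}{2\lambda^2}
\quad\text{for }|p|\le\lambda,
\]
where $R_k(p)=\infty$ for $|p|>\lambda$. We have
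\[
\frac12\sum_{k=1}^n\eta_k|X_k|^2\le\frac D2\sum_{k=1}^n\frac h{kh+D}
\le\frac D2\log\Bigl(1+\frac{nh}D\Bigr).
\]
If $\rho_\Theta(\Xbar)\ge t$, choose $u$ attaining the maximum in
\eqref{eq:dual} for $y=\Xbar$. Testing with $p=\lambda u$ gives
$R_n^*(S_n)\ge n\lambda t-nh-D/2$. Markov's inequality finishes the proof.
\end{proof}

\begin{remark}[Identically distributed vectors]
In this case $\Lambda_i=\Lambda=\Lambda^{**}$. From \eqref{eq:dual} and
$\psi\ge0$ we obtain
\[
\psi(\lambda)=\sup_y\{\lambda\rho_\Theta(y)-\Lambda^*(y)\}
=\sup_{t\ge0}\{\lambda t-I(t)\}.
\]
The supremum of the exponents $\lambda t-h$ in Theorem~\ref{thm:noshift} is
thus the closed convex envelope of $I$ at $t$. For fixed $\lambda$ and $h$,
the prefactor is of order $n^{D/2}$, so $D$ plays the role of an effective
dimension.
\end{remark}

\section{Optimality of the constant and of the shift}\label{sec:optimal}

Corollary~\ref{cor:distance} reduces the search for the best sub-Gaussian
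constant to the behaviour of $I$ near zero. For bounded, identically
distributed vectors, define the \emph{boundary variance}
\[
v_*=\max\bigl\{\Var_P\ip u{X_1}:|u|=1,\ P\in\cP,\
E_P[\ip u{X_1}]=g(u)\bigr\}.
\]
The maximum exists by compactness, and $v_*\le v_n\le\bar\sigma_n^2$.

\begin{theorem}[The optimal sub-Gaussian constant]\label{thm:constant}
Let $X_1,X_2,\dots$ be independent and identically distributed under $\Ehat$,
with $|X_i|\le M$.
\begin{enumerate}[(a)]
\item For every $v>v_*$ there is $t_0>0$, depending on $v$ and $\cM_1$, such
that for all $n$ and $0<t\le t_0$,
\[
\Vhat(\rho_\Theta(\Xbar)\ge t)\le
\Bigl(e+\frac{ent^2}{4M^2}\Bigr)^{M^2/v}\exp\Bigl(-\frac{nt^2}{2v}\Bigr).
\]
\item If $t_n\to0$ and $\sqrt n\,t_n\to\infty$, then
\[
\lim_{n\to\infty}\frac1{nt_n^2}\log\Vhat(\rho_\Theta(\Xbar)\ge t_n)
=-\frac1{2v_*},
\]
where the right side is $-\infty$ if $v_*=0$.
\end{enumerate}
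\end{theorem}

\begin{proof}
For a unit vector $u$ and $\mu\in\cM_1$, let
$\Delta(u,\mu)=g(u)-\int\ip uw\,\mu(dw)\ge0$, and let $\sigma^2(u,\mu)$ be the
variance of $\ip u\cdot$ under $\mu$. Both functions are continuous on the
compact set $S^{d-1}\times\cM_1$. With $\ell_\mu$ as in
Lemma~\ref{lem:select}, the third derivative of
$\lambda\mapsto\ell_\mu(\lambda u)$ is a third central moment, so it is
bounded by $(2M)^3$. Hence, uniformly in $(u,\mu)$,
\[
\ell_\mu(\lambda u)-\lambda g(u)
=-\lambda\Delta(u,\mu)+\tfrac12\lambda^2\sigma^2(u,\mu)+O(\lambda^3).
\]

(a) Fix $v'\in(v_*,v)$. On the compact set $\{\sigma^2\ge v'\}$ the function
$\Delta$ does not vanish, so it is bounded away from zero. For small
$\lambda>0$, the expansion is therefore negative on this set. Off this set it
is at most $v'\lambda^2/2+O(\lambda^3)$. Thus
\begin{equation}\label{eq:psi-small}
\psi(\lambda)\le v\lambda^2/2\qquad\text{for all sufficiently small }\lambda>0.
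\end{equation}
Apply Theorem~\ref{thm:noshift} with $\lambda=t/v$ and $h=t^2/(2v)$, for which
$D=2M^2/v$.

(b) By \eqref{eq:dual}, $I(t)\ge\lambda t-\psi(\lambda)$ for $t,\lambda>0$.
Since \eqref{eq:psi-small} holds for each $v>v_*$, it follows that
$\liminf_{t\downarrow0}I(t)/t^2\ge1/(2v_*)$.

If $v_*>0$, choose $(u,\mu)$ with $\Delta=0$ and $\sigma^2=v_*$, and set
$y_\lambda=\nabla\ell_\mu(\lambda u)$. Since $\Lambda\ge\ell_\mu$,
\begin{gather*}
\rho_\Theta(y_\lambda)\ge\ip u{y_\lambda}-g(u)=v_*\lambda+O(\lambda^2),\\
\Lambda^*(y_\lambda)\le\ell_\mu^*(y_\lambda)
=\lambda\ip u{y_\lambda}-\ell_\mu(\lambda u)
=\tfrac12v_*\lambda^2+O(\lambda^3).
\end{gather*}
This gives the matching upper limit. In all cases, therefore,
$I(t)/t^2\to1/(2v_*)$ as $t\downarrow0$. The function $I$ does not depend on
$n$, and $M/\sqrt n=o(t_n)$, so the claim follows from \eqref{eq:headline}.
\end{proof}

Our two examples use Peng's product construction~\cite{Peng}. Let
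$\cN_1,\dots,\cN_n$ be convex, weakly compact sets of laws on $M\B$. On
$\Omega=(M\B)^n$, define
\begin{equation}\label{eq:model}
\Ehat[\varphi]=\sup_{\mu_1\in\cN_1}\int\cdots\sup_{\mu_n\in\cN_n}\int
\varphi(w_1,\dots,w_n)\,\mu_n(dw_n)\cdots\mu_1(dw_1).
\end{equation}
This sublinear expectation is regular by Dini's theorem, and the coordinates
$X_i$ are independent by construction. Lemma~\ref{lem:priors}(a) and
separation give $\cM_i=\cN_i$. Any law on $\Omega$ whose successive
conditional laws lie in the sets $\cN_i$ is dominated by \eqref{eq:model}, so
it belongs to $\cP$ by the same lemma.

\begin{remark}[Loss in the martingale reduction]\label{rem:loss}
Let $d=1$ and $\tau>0$. Let each $\cN_i$ consist of the laws of $W+\tau\xi$,
where $W$ has any law on $[-1,1]$ and $\xi$ is an independent random sign.
Then $\Theta=[-1,1]$ and
\[
v_n=\bar\sigma_n^2=1+\tau^2,\qquad v_*=\tau^2.
\]
Under the product prior that makes each $W$ a random sign, the $Y_i$ are
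i.i.d.\ with variance $1+\tau^2$. By the classical moderate deviation theorem,
no bound on $\sup_PP(|\sum_iY_i|\ge nt_n)$ can have a constant larger than
$1/(2+2\tau^2)$. The true constant for $\rho_\Theta(\Xbar)$ is $1/(2\tau^2)$,
and the ratio is unbounded as $\tau\downarrow0$.
\end{remark}

The second example shows that the shift is needed, even at deviations that do
not shrink with $n$. The prior first accumulates noise that is invisible in
every fixed direction, and then moves along the direction that this noise has
selected.

\begin{theorem}[Sharpness of the shift]\label{thm:shift}
Let $m\ge1$ and $k\ge0$ be integers, and put $n=m+k$ and $t=(k+\sqrt m)/n$.
For every $d\ge3$ there is a model of independent vectors in $\R^d$, with
$|X_i|\le1$ and $\Theta=\{0\}$, such that
\[
\Vhat(\rho_\Theta(\Xbar)\ge t)\ge2^{-k}
\]
and, for $0\le\kappa<\sqrt{m/n}$,
\[
nI\bigl(t-\kappa/\sqrt n\bigr)\ge(\sqrt m-\kappa\sqrt n)\log(d-1)-m.
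\]
For $k=0$ the vectors are identically distributed. Consequently, for
$\kappa<1$ the upper bound of Corollary~\ref{cor:distance}(a) fails with any
prefactor that depends only on $\kappa$ and $n$.
\end{theorem}

\begin{proof}
Use \eqref{eq:model} with $M=1$. For $i\le m$, let $\cN_i$ consist of the
centred laws on $\B$ whose covariance has operator norm at most $1/(d-1)$. For
$i>m$, let it consist of all centred laws on $\B$.

Consider the following prior. For $i\le m$, the vector $X_i$ is conditionally
uniform on the unit sphere of the hyperplane orthogonal to $S_{i-1}$, with a
fixed hyperplane when $i=1$. Then $|S_m|=\sqrt m$. For $i>m$, let
$X_i=\pm S_m/\sqrt m$, with independent fair signs. With probability $2^{-k}$
all these signs are positive, and then $|S_n|=\sqrt m+k=nt$.

Now let $\lambda=\log(d-1)$ and $|u|=1$. For $i\le m$, the inequality
$e^{\lambda z}\le1+\lambda z+e^\lambda z^2$ on $[-1,1]$ gives
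$\Lambda_i(\lambda u)\le e^\lambda/(d-1)=1$. For $i>m$, we have
$\Lambda_i(\lambda u)\le\lambda$. Hence
$n\Lambda^*(y)\ge\lambda(n|y|-k)-m$ for all $y$, which proves the bound on
$I$. The last assertion follows by taking $k=0$ and letting $d\to\infty$.
\end{proof}

\section{Discussion and open problems}\label{sec:discussion}

For independent vectors bounded by $M$, Theorem~\ref{thm:principle} shows that
two features of the problem, the choice of a direction in $\R^d$ and the
dependence of the prior on the past, together cost at most a factor $2$ and a
shift $5M/\sqrt n$. Theorem~\ref{thm:shift} identifies the critical shift for
the upper Cram\'er bound. We do not know whether the endpoint $\kappa=1$ is
admissible, and we do not claim that the constant $5$, or the radius $2\eps$
in the lower bound, is best possible. For identically distributed vectors, it
would be interesting to determine when a polynomial prefactor as in
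Theorem~\ref{thm:noshift} is possible at points where $I$ exceeds its convex
envelope. Finally, Lemma~\ref{lem:selfnorm} holds without the sub-Gaussian
assumption, whereas our lower bound uses that assumption to control the tilted
variance. A two-sided result for sub-exponential vectors remains open.

\end{document}
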